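# One Gaussian or all distributions: the priors that give unbiased line fits in the presence of x-errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Bayesian fit to data with errors in both coordinates needs a prior for the true values of the independent variable, whose real distribution is seldom known. Bartlett & Desmond (2023) found that a mixture of one or more Gaussians gives reliable straight-line fits, while the other priors they tried do not. We determine all the hierarchical priors that are exactly unbiased in the large-sample limit. The errors are Gaussian, with known and possibly unequal sizes that are independent of the true values. The slope, intercept and intrinsic scatter are inferred within a compact box, and the true slope and scatter are non-zero. We prove that all three are recovered, for every true distribution of finite non-zero variance and every distribution of error bars, if and only if the support of the hyperprior is either the Gaussian family or the set of all distributions. No smoothness, tail or dimension assumption is made on the family of priors. In particular, mixtures of a fixed number $N_{\rm g}\ge2$ of Gaussians are asymptotically biased. We show that this happens for an open dense set of true distributions and error bars, and that the worst-case bias does not tend to zero as $N_{\rm g}$ grows. For polynomials of degree two or more, and similar extensions of the straight line, only hyperpriors of full support are unbiased.

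## 1. Introduction

Much of quantitative science consists of drawing a line through points whose two coordinates are both uncertain. Each point then brings an unknown of its own, the true value of the independent variable. The number of unknowns grows with the sample, so the way they are treated continues to matter however many data are collected (Neyman & Scott 1948).

The Bayesian remedy is hierarchical. The true values are regarded as draws from a distribution $G$, which is given a hyperprior and inferred together with the line. Gull (1989) took $G$ to be a Gaussian of unknown mean and width. Carroll, Roeder & Wasserman (1999) used a finite Gaussian mixture to guard against misspecification. Kelly (2007) extended their model to unequal error bars, in a form now standard in astronomy. Mantz (2016) also allowed a Dirichlet process.

Bartlett & Desmond (2023, hereafter BD) asked which priors give unbiased fits whatever the true distribution. They showed that the uniform prior and the profile likelihood fail in the presence of intrinsic scatter. They proved that a single Gaussian, which they call Marginalised Normal Regression (MNR), is asymptotically unbiased when the error bars are constant. In their experiments with unequal error bars, mixtures of one or more Gaussians all performed well, but extra components did not systematically help and sometimes increased the bias.

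Which priors, then, are unbiased? Two answers are known. One Gaussian works because its likelihood depends only on first and second moments, as in the pseudo-likelihood theory of Gourieroux, Monfort & Trognon (1984). An unrestricted $G$ works because the model then contains the truth (Kiefer & Wolfowitz 1956). One might expect many families between these extremes to work too. We prove that, once unequal error bars are allowed, there are no others (Theorem 1). We then show that the failure of finite mixtures is generic, and is not cured in the worst case by adding components (Theorem 2). If a nonlinear term is added to the line, the Gaussian solution disappears as well (Theorem 3).

The closest earlier work examines a given working model. Huang, Stefanski & Davidian (2006) formalised robustness to the latent distribution and supplied diagnostics for it. Schneeweiss & Cheng (2003) studied the bias of quasi-score estimators that wrongly assume normality. Battey & Reid (2024) gave conditions for consistency under a misspecified nuisance component, and McCulloch & Neuhaus (2011) review the parallel question for random effects. Gourieroux et al. do prove necessity theorems, but for likelihoods indexed by means and variances, with the data law otherwise unrestricted. Here the errors really are Gaussian and the prior may have infinitely many shape parameters. We know of no previous classification in this setting.

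Section 2 sets up the problem, states the classification and checks its two solutions. Section 3 excludes every other prior. Section 4 treats Gaussian mixtures, Section 5 treats nonlinear functions, and Section 6 concludes. The technical estimates are derived in the appendices.

## 2. The problem and its two solutions

### 2.1 Setup

We observe $N$ independent points. Each has a true abscissa $\xi\sim P$ and known error bars $e=(\sigma_x,\sigma_y)\sim\nu$. The error bars are independent of $\xi$, and $\nu$ has compact support in $(0,\infty)^2$. The measurements are

$$X=\xi+\sigma_x\varepsilon_1,\qquad Y=A\xi+B+s\,\varepsilon_2,\qquad s^2=\sigma_y^2+\sigma_{\rm int}^2, \tag{1}$$

with independent standard normal noises. The parameter $\theta=(A,B,\sigma_{\rm int}^2)$ ranges over a compact box $\Theta\subset\mathbb R^2\times[0,\infty)$. Its true value $\tilde\theta$ is interior, so that $\tilde\sigma_{\rm int}>0$. We assume $\tilde A\ne0$.

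The analyst models the true abscissae as independent draws from $G$. With $\varphi$ the standard normal density, the likelihood of one point is

$$q_{\theta,G}(X,Y\mid e)=\int\frac{1}{\sigma_xs}\,\varphi\Big(\frac{X-x}{\sigma_x}\Big)\varphi\Big(\frac{Y-Ax-B}{s}\Big)\,G(dx). \tag{2}$$

Let $\mathcal P$ be the set of probability laws on $\mathbb R$, with the weak topology. The pair $(\theta,G)$ has a proper prior $\Pi$ with support $\Theta\times\mathcal G$. Here $\mathcal G\subset\mathcal P$, the support of the hyperprior, is an arbitrary non-empty closed set. By de Finetti's theorem, this covers every proper, infinitely exchangeable prior on the true abscissae that is independent of $\theta$ and the error bars.

We write $\mathcal G_n$ for the mixtures of at most $n$ Gaussians, counting point masses as Gaussians of zero width. MNR corresponds to $\mathcal G_1$.

The fit is *consistent* if the posterior probability of every neighbourhood of $\tilde\theta$ tends to one almost surely. It is *biased* if the posterior probability of some neighbourhood of $\tilde\theta$ almost surely tends to zero exponentially in $N$.

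**Theorem 1.** *In this setting the following are equivalent.*

1. *The fit is consistent for every $P$ of finite non-zero variance and every $\nu$.*
2. *The fit is consistent for every finitely supported $P$ of non-zero variance and every $\nu$ with at most two support points.*
3. *Either $\mathcal G=\mathcal G_1$ or $\mathcal G=\mathcal P$.*

*If statement 3 fails, the fit is biased for some $P$ and $\nu$ of the kind in statement 2.*

Thus uniform priors with free endpoints, Student-$t$ families and finite Gaussian mixtures all fail. So do hyperpriors supported on all log-concave, all unimodal or all symmetric laws.

### 2.2 The large-sample limit

A sequence of priors can lose mass to infinity. We therefore use the compact space $\mathcal M$ of measures of mass at most one, with the vague topology, and let $\mathcal K$ be the closure of $\mathcal G$ in $\mathcal M$. The probability measures in $\mathcal K$ are exactly the members of $\mathcal G$. For $H\in\mathcal M$ define

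$$K_e(\theta,H)=\mathbb E\Big[\log\frac{q_{\tilde\theta,P}}{q_{\theta,H}}\,\Big|\,e\Big],\qquad K=\int K_e\,\nu(de),\qquad K_*(\theta)=\min_{H\in\mathcal K}K(\theta,H). \tag{3}$$

We write $m_j$ and $\kappa_j$ for moments and cumulants, and $\mathcal P(S)$ for the laws on a compact set $S$. The class $\mathcal P_R=\{P:\int e^{x^2/R^2}dP\le2\}$ is convex and weakly compact, and all moments are continuous on it.

**Lemma 1.** *(a) For compact $\mathcal E\subset(0,\infty)^2$, $K$ is a continuous $[0,\infty]$-valued function of $(\theta,H,P,\nu)\in\Theta\times\mathcal M\times\mathcal P_R\times\mathcal P(\mathcal E)$, finite when $H\neq0$. Hence $K_*$ is continuous in $(\theta,P,\nu)$.*

*(b) Let $P$ have finite variance. Then $K_*$ is continuous in $\theta$. Every closed $F\subset\Theta$ with $\min_FK_*>\min_\Theta K_*$ has exponentially decaying posterior probability, almost surely.*

This is the classical argument of Wald (1949) and Berk (1966), recalled in Appendix A. We call $\tilde\theta$ *optimal* if it minimises $K_*$. The fit is consistent if $\tilde\theta$ is the only minimiser, and biased if $\tilde\theta$ is not optimal.

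### 2.3 Gaussian hyperprior

If $\mathcal G=\mathcal G_1$, then $\mathcal K=\mathcal G_1\cup\{0\}$. For $G=\mathcal N(\mu,w^2)$ the density (2) is bivariate normal. Up to a constant, $K_e$ is the divergence between this normal and the normal with the true mean and covariance of $(X,Y)$. For each $e$, that divergence vanishes precisely when $\mu=\mathbb E\xi$, $w^2=\operatorname{Var}\xi$ and $\theta=\tilde\theta$. The fit is therefore consistent.

### 2.4 Hyperprior of full support

If $\mathcal G=\mathcal P$, the minimum of $K$ is $K(\tilde\theta,P)=0$. Any other zero $(\theta,H)$ reproduces the law of $(X,Y)$ for some $e$. The characteristic function of $X$ gives $H=P$, and the mean and covariance of $(X,Y)$ then give $\theta=\tilde\theta$. The fit is again consistent.

This proves that statement 3 of Theorem 1 implies statement 1, which clearly implies statement 2.

## 3. No other prior is unbiased

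Suppose that the fit is biased for none of the pairs $(P,\nu)$ in statement 2. By Lemma 1, $\tilde\theta$ is optimal for all of them. Continuity in $P$ extends this to:

**(U)** *$\tilde\theta$ is optimal for every $R$, every $P\in\mathcal P_R$ and every $\nu$ with at most two support points.*

To finish Theorem 1 we show that (U) forces $\mathcal G=\mathcal G_1$ or $\mathcal G=\mathcal P$. We first prove that a best-fitting prior satisfies three identities at every noise level. These allow its moments to depart from those of $P$ only where two consecutive cumulants vanish. That is a condition of codimension two, so starting from a non-Gaussian member of $\mathcal G$ we can go around it and approach any distribution.

### 3.1 Calibration

Consider one measurement $Z=r\xi+\varepsilon$ of precision $r>0$, where $\xi\sim P$ and $\varepsilon$ is standard normal. Put

$$H_r(z)=\int\varphi(z-rx)H(dx),\qquad D_r(P,H)=\int P_r\log\frac{P_r}{H_r},\qquad d_r(P)=\min_{H\in\mathcal K}D_r(P,H). \tag{4}$$

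Let $\langle\cdot\rangle_H$ denote the posterior mean over $x$ given $Z=z$, under the prior $H\ne0$. For a probability measure $G$ we have $\langle e^{(z-rx)^2/2}\rangle_G=1/(\sqrt{2\pi}\,G_r(z))$. Two applications of Jensen's inequality give

$$\langle(z-rx)^2\rangle_G\le-2\log\big(\sqrt{2\pi}\,G_r(z)\big)\le\int(z-rx)^2\,G(dx). \tag{5}$$

At $\theta=\tilde\theta$ each data point reduces to such a measurement, through the usual sufficient statistic (Stefanski & Carroll 1987):

$$r^2=\frac1{\sigma_x^2}+\frac{\tilde A^2}{s^2},\qquad Z=\frac1r\Big(\frac X{\sigma_x^2}+\frac{\tilde A(Y-\tilde B)}{s^2}\Big). \tag{6}$$

The residual $W=Y-\tilde B-\tilde AZ/r$ is independent of $(\xi,Z)$ and is normal with mean zero and variance $s^2-\tilde A^2/r^2$. Hence $K_e(\tilde\theta,H)=D_r(P,H)$, and the posterior of $x$ depends on the data only through $Z$. Define

$$(c_1,c_2,c_3)=c(r;P,H)=\mathbb E\big\langle\big(x(Z-rx),\ Z-rx,\ (Z-rx)^2-1\big)\big\rangle_H. \tag{7}$$

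By (5) and dominated convergence, this is continuous in $(P,H)$ on $\mathcal P_R\times(\mathcal M\setminus\{0\})$. Differentiating (2) and using $Y-\tilde B-\tilde Ax=W+\tilde A(Z-rx)/r$, we obtain

$$-\nabla_\theta K_e(\tilde\theta,H)=\Big(\frac{\tilde A\,c_1}{rs^2},\ \frac{\tilde A\,c_2}{rs^2},\ \frac{\tilde A^2c_3}{2r^2s^4}\Big). \tag{8}$$

The error bars affect the best-fitting prior only through $r$, whereas (8) also involves $s$. The proof exploits this difference.

We say that $G\in\mathcal P$ is *calibrated* for $P$ if $c(r;P,G)=0$ for every $r>0$. Equivalently,

$$\mathbb E\langle x\rangle_G=\mathbb E\xi,\qquad\mathbb E\langle x^2\rangle_G=\mathbb E\xi^2,\qquad\mathbb E\big[Z\langle x\rangle_G\big]=r\,\mathbb E\xi^2\qquad\text{for all }r>0. \tag{9}$$

We call $G$ a *partner* of $P$ at precision $r$ if it is calibrated for $P$ and, for some $a\in(0,1]$, the measure $aG$ minimises $D_r(P,\cdot)$ on $\mathcal K$. In that case

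$$d_r(P)=D_r(P,G)-\log a. \tag{10}$$

The next lemma, proved in Appendix A, breaks ties between minimisers. Its last assertion is used only in Section 4.

**Lemma 2.** *Let $P\in\mathcal P_R$, let $I$ be a compact interval of positive length, and let $\rho$ be a finitely supported law on $(0,\infty)$. There are laws $P'=(1-\alpha)P+\alpha S$, with $S\in\mathcal P(I)$ and $\alpha$ arbitrarily small, such that $\int D_r(P',\cdot)\,\rho(dr)$ has exactly one minimiser on $\mathcal K$ and $m_1(P'),m_2(P'),\dots$ are algebraically independent over $\mathbb Q$.*

**Lemma 3.** *Under (U), every $P\in\mathcal P_R$ has a partner at every precision.*

*Proof.* Suppose first that $D_r(P,\cdot)$ has a unique minimiser $H$ on $\mathcal K$. Fix $r'>0$ and $\lambda\in(0,1)$, and let $H^\lambda$ minimise $(1-\lambda)D_r(P,\cdot)+\lambda D_{r'}(P,\cdot)$.

By (6), for all large $s$ and $s'$ there are error bars $e$ and $e'$ that realise $(r,s)$ and $(r',s')$. Take $\nu=(1-\lambda)\delta_e+\lambda\delta_{e'}$. By (U), the pair $(\tilde\theta,H^\lambda)$ minimises $K$, so the weighted sum of the two gradients (8) vanishes.

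The measure $H^\lambda$ does not depend on $s$. Letting $s\to\infty$ with $s'$ fixed therefore gives $c(r';P,H^\lambda)=0$. As $\lambda\to0$ we have $H^\lambda\to H$, and so $c(r';P,H)=0$. Since $r'$ was arbitrary, the normalisation of $H$ is a partner.

For general $P$, use the approximations of Lemma 2 and take a vague limit point of their minimisers. By continuity, this limit minimises $D_r(P,\cdot)$, is non-zero, and makes $c(r';P,\cdot)$ vanish for all $r'$. ∎

### 3.2 Moments of a calibrated prior

At low precision, likelihood fitting tends to match moments in increasing order (see Katsevich & Bandeira 2023). We need a statement of this kind for priors with unrestricted tails. Appendix B shows that calibration itself controls the tails.

**Lemma 4.** *Let $G$ be calibrated for $P\in\mathcal P_R$. Then $G$ has the mean and variance of $P$. Suppose that $k\ge3$ and $m_j(G)=m_j(P)$ for all $j<k$. Then:*

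*(a) $\int|x|^q\,dG\le C(R,k,q)$ for every $0<q<2k+2$;*

*(b) $\big|\int P'_r\log(P_r/G_r)\big|\le C(R,k)\,r^{2k}$ for all $P'\in\mathcal P_R$ and $r\le1$;*

*(c) if $m_k(G)\ne m_k(P)$, then $\kappa_k(G)=\kappa_{k+1}(G)=0$.*

### 3.3 A light-tailed starting point

**Lemma 5.** *Under (U), if $\mathcal G$ has a non-Gaussian member, then it has a member $G^*$, in some $\mathcal P_R$, with $\kappa_j(G^*)\ne0$ for every $j\ge3$.*

*Proof.* We show that $\mathcal G$ is stable under a Gaussian reweighting. Fix $y_0\in\mathbb R$ and a compactly supported $P$. For $0\le\lambda\le1$ let

$$p^\lambda(y)=\Omega_\lambda^{-1}e^{-\lambda(y-y_0)^2/2}P_1(y),$$

where $P_1$ is the density in (4) and $\Omega_\lambda$ normalises. Completing the square shows that $p^\lambda$ is the density of $P^\lambda*\mathcal N(0,v)$ with $v=1/(1+\lambda)$. Here $P^\lambda$ is obtained by reweighting $P$ by $e^{-\lambda v(x-y_0)^2/2}$ and then applying $x\mapsto v(x+\lambda y_0)$.

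The function $f(\lambda)=d_{\sqrt{1+\lambda}}(P^\lambda)$ is continuous. At a given $\lambda$, take a partner $G$ of $P^\lambda$ at this precision. Let $g$ be the density of $G*\mathcal N(0,v)$, and write $p=p^\lambda$.

Holding the minimiser fixed bounds the upper right derivative $D^+f$ by the derivative of $\int p\log(p/g)$. The dependence of $g$ on $v$ contributes a multiple of $c_3$, which is zero. With $\mu=\int(y-y_0)^2p$, we are left with

$$D^+f(\lambda)\le-\tfrac12\int\big((y-y_0)^2-\mu\big)\,p\log\frac pg.$$

By Lemma 4, $p$ and $g$ have the same mean and variance. We may therefore replace $p\log(p/g)$ by the non-negative function $\ell=p\log(p/g)-p+g$. Using (10),

$$D^+f\le\frac\mu2\int\ell\le\frac\mu2\,f=-(\log\Omega_\lambda)'\,f.$$

Hence $\Omega_\lambda f(\lambda)$ is non-increasing, and $f(1)\le f(0)/\Omega_1$.

Now let $G^0\in\mathcal G$ be non-Gaussian, and take $P$ to be $G^0$ conditioned on $[-n,n]$. As $n\to\infty$ we have $f(0)\le-\log G^0([-n,n])\to0$, while $\Omega_1$ has a positive limit. The laws $P^1$ converge within a fixed $\mathcal P_R$. Their limit $G^*$ is obtained by reweighting $G^0$ by $e^{-(x-y_0)^2/4}$ and applying $x\mapsto(x+y_0)/2$. Thus $d_{\sqrt2}(G^*)=0$, which means that $G^*\in\mathcal G$.

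For $j\ge3$,

$$\kappa_j(G^*)=2^{-j}\Lambda^{(j)}(y_0/2),\qquad\Lambda(u)=\log\int e^{ux-x^2/4}\,dG^0.$$

The function $\Lambda$ is real-analytic, convex and at most $u^2$. If one of its derivatives vanished identically, it would be a polynomial of degree at most two, and $G^0$ would be Gaussian. (This is an elementary case of the theorem of Marcinkiewicz 1939.) All but countably many $y_0$ therefore give the required $G^*$. ∎

### 3.4 Moving through the space of moments

Call $P$ *$k$-regular* if $\kappa_k(P)\ne0$ and no two consecutive terms of $\kappa_3(P),\dots,\kappa_k(P)$ vanish.

**Lemma 6.** *Assume (U). Let $k\ge3$, and let $P^\tau=(1-\tau)P^0+\tau P^1$, $0\le\tau\le1$, be a segment of $k$-regular laws in $\mathcal P_R$. If $d_r(P^0)=O(r^{2k+2})$ as $r\to0$, then the same is true of $P^1$, and some member of $\mathcal G$ shares the first $k$ moments of $P^1$.*

*Proof.* We claim that there is $\eta>0$ with the following property. If $r<\eta$ and $d_r(P^\tau)\le\eta r^{2k}$, then every partner of $P^\tau$ at precision $r$ shares its first $k$ moments.

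Suppose not. Then there are $r_n\to0$, laws $P^{(n)}\to P$ on the segment, and partners $G^{(n)}$ with $D_{r_n}(P^{(n)},G^{(n)})=o(r_n^{2k})$ whose first mismatch is at a fixed order $j\in[3,k]$. By Lemma 4, $\kappa_j(G^{(n)})=\kappa_{j+1}(G^{(n)})=0$, and the absolute moments of order $j+2$ are bounded.

By Pinsker's inequality, the characteristic functions of $P^{(n)}$ and $G^{(n)}$ at $r_ny$ differ by $o(r_n^k)$, uniformly for $|y|\le1$. With $l=\min(j+1,k)$, Taylor's theorem gives

$$\sum_{h=1}^{l}\frac{(\mathrm i\,r_ny)^h}{h!}\big(m_h(P^{(n)})-m_h(G^{(n)})\big)=o(r_n^l)$$

uniformly on that interval. Each coefficient of this polynomial in $y$ is then $o(r_n^l)$, so all the moment differences tend to zero. Hence $\kappa_j(P)=0$, and also $\kappa_{j+1}(P)=0$ if $j<k$. This contradicts regularity and proves the claim.

Fix a small $r$ and consider the continuous function $f(\tau)=d_r(P^\tau)$. Whenever $f(\tau)\le\eta r^{2k}$, take a partner $G$ and hold the minimiser fixed. The claim and Lemma 4(b), applied with $k+1$, give

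$$D^+f(\tau)\le\int(P^1_r-P^0_r)\log\frac{P^\tau_r}{G_r}\le Cr^{2k+2}.$$

For small $r$ we have $f(0)+Cr^{2k+2}<\eta r^{2k}$. The threshold is thus never reached, and $f(1)=O(r^{2k+2})$.

As $r\to0$, the partners of $P^1$ share its first $k$ moments and have bounded absolute moments of order $k+1$. Their mass factors $a$ tend to one by (10). Any weak limit point therefore lies in $\mathcal G$ and has the same first $k$ moments. ∎

### 3.5 Completion of the proof of Theorem 1

If $\mathcal G\subset\mathcal G_1$, then $\mathcal K\subset\mathcal G\cup\{0\}$. By Lemmas 3 and 4, $\mathcal G$ has a member of every mean and variance, so $\mathcal G=\mathcal G_1$.

Otherwise take $G^*$ from Lemma 5. Fix a finitely supported law $S$ and an odd $k\ge5$. Choose at least $k$ points, including the support of $S$, and consider the simplex of mixture weights on $G^*$ and these point masses.

The map from weights to $(m_1,\dots,m_{k-1})$ is affine and has full rank, by the Vandermonde determinant. The map from these moments to cumulants is a diffeomorphism. Each set $\{\kappa_j=\kappa_{j+1}=0\}$ with $3\le j\le k-2$ is therefore a closed submanifold of codimension two. The complement of these sets in the open simplex is open, dense and connected, and the vertex $G^*$ lies in none of them. So a polygonal path avoiding them joins $G^*$ to a mixture whose weights are arbitrarily close to those of $S$.

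It remains to keep $\kappa_k$ away from zero. Choose $\lambda$ larger than the maximum of $|\kappa_k|$ on the path. Replace every law $P$ on the path by

$$(1-\alpha)P+\alpha\delta_L,\qquad\alpha=\lambda|L|^{-k},$$

where $L$ has the sign of $\kappa_k(G^*)$. As $|L|\to\infty$, the lower moments change by $o(1)$ and $\kappa_k$ changes by $\lambda\operatorname{sign}L+o(1)$, uniformly along the path. For large $|L|$ the new path is $k$-regular, and so is the segment that joins $G^*$ to its starting point. All these laws lie in one class $\mathcal P_R$.

Since $d_r(G^*)=0$, we can apply Lemma 6 to the segments in turn. We obtain a member of $\mathcal G$ whose first $k-1$ moments are within $1/k$ of those of $S$. As $k\to\infty$ these members converge weakly to $S$, by the method of moments. The closed set $\mathcal G$ thus contains every finitely supported law, and $\mathcal G=\mathcal P$. ∎

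## 4. Gaussian mixture models

Theorem 1 produces one bad case for each excluded prior, and that case may involve very unequal error bars. For finite mixtures much more is true.

**Theorem 2.** *In the setting of Section 2.1, let $\mathcal G=\mathcal G_{N_{\rm g}}$ with $2\le N_{\rm g}<\infty$.*

*(a) Let $I\subset\mathbb R$ be a compact interval and $\mathcal E\subset(0,\infty)^2$ a compact rectangle, both with non-empty interior but arbitrarily small. The fit is biased on a weakly open and dense set of pairs $(P,\nu)\in\mathcal P(I)\times\mathcal P(\mathcal E)$.*

*(b) There is $b>0$, independent of $N_{\rm g}$, with the following property. For each $N_{\rm g}\ge2$ there are a law $P$ on $[-\sqrt3,\sqrt3]$ and a two-point $\nu$ for which the posterior probability of $|\theta-\tilde\theta|\le b$ tends to zero almost surely.*

Here $\mathcal K$ consists of the measures $aG$ with $a\in[0,1]$ and $G\in\mathcal G_{N_{\rm g}}$. All minimisers below therefore have mass one.

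### 4.1 Bias is generic

By Lemma 1, the set where $\tilde\theta$ is not optimal is open. Suppose that its complement contains a non-empty open set. By Lemma 2, we can choose $(P,\nu)$ in that open set so that $\nu$ has finite support, $P$ has algebraically independent moments, and $K(\tilde\theta,\cdot)$ has a unique minimiser $G$.

*The law $G$ is not a single Gaussian.* If it were, $(1-\alpha)G+\alpha\delta_x$ would be a competitor for every $x$. Letting $\alpha\downarrow0$, with monotone convergence, would give

$$\iint\frac{P_r(z)}{G_r(z)}\,\varphi(z-rx)\,dz\,\nu(de)\le1,\qquad r=r(e).$$

Integrating over $x\sim P$ gives $\iint P_r^2/G_r\le1$. By Cauchy–Schwarz this forces $P=G$, which is impossible for a law with algebraically independent moments.

*The identity $\mathbb E\langle x\rangle_G=\mathbb E\xi$ holds for every $r$.* Let $e'$ be interior to $\mathcal E$. For small $\lambda$, $\tilde\theta$ remains optimal for $(1-\lambda)\nu+\lambda\delta_{e'}$. Moving $e'$ along a level curve of $r$ changes $s$, while the minimising prior $G^\lambda$ can be held fixed. By (8), $c(r(e');P,G^\lambda)=0$. Letting $\lambda\to0$ gives $c(r;P,G)=0$ on an interval of $r$.

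Put $v=r^{-2}$, and let $p_v$ and $g_v$ be the densities of $P*\mathcal N(0,v)$ and $G*\mathcal N(0,v)$. Then

$$\mathbb E\langle x\rangle_G-\mathbb E\xi=v\int p_v(y)\,\frac{g_v'(y)}{g_v(y)}\,dy.$$

For complex $v$ near any positive value, one component of $g_v$ dominates uniformly as $y\to\infty$: that with the largest variance and, among those, the largest mean. The same holds as $y\to-\infty$ with the smallest mean. For such $v$, therefore, $g_v$ has no real zeros and $|g_v'/g_v|\le C(1+|y|)$, while $p_v$ has Gaussian decay. The integral is thus analytic in $v>0$, and so vanishes identically.

*This is impossible.* Let $\mathbb F$ be the field generated over $\mathbb Q$ by the weights, means and variances of $G$. With $\gamma=r^2$, we have $\langle x\rangle_G=n(\gamma\xi+\sqrt\gamma\,\varepsilon,\gamma)$, where

$$n(u,\gamma)=\partial_u\log\int e^{ux-\gamma x^2/2}\,dG.$$

The Taylor coefficients of $n$ at the origin lie in $\mathbb F$, and that of $u^k$ is $\kappa_{k+1}(G)/k!$. By (5), arguments outside a fixed neighbourhood of the origin contribute less than any power of $\gamma$ to the expectation. Hence $\mathbb E\langle x\rangle_G$ has an asymptotic expansion in powers of $\gamma$. Its coefficient of $\gamma^k$ is $\kappa_{k+1}(G)\,m_k(P)/k!$ plus an $\mathbb F$-linear combination of $1,m_1(P),\dots,m_{k-1}(P)$.

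These coefficients vanish for $k\ge1$. The law $G$ is non-Gaussian with Gaussian tails, so it has infinitely many non-zero cumulants, as in Lemma 5. Thus $m_k(P)\in\mathbb F(m_1(P),\dots,m_{k-1}(P))$ for infinitely many $k$. Since $\mathbb F$ has finite transcendence degree, this contradicts algebraic independence and proves (a). ∎

### 4.2 More components do not remove the worst-case bias

Let $U$ be uniform on $[-\sqrt3,\sqrt3]$, and put

$$P^0=\tfrac12\delta_0+\tfrac12U,\qquad G^0=\tfrac12\delta_0+\tfrac12\mathcal N(0,1).$$

Their moments first differ at order four, and $\kappa_4(G^0)=3/4$. By Lemma 4(c), $G^0$ is not calibrated for $P^0$, so the gradient (8) is non-zero for some error bars $e'$. By continuity there are $\theta'\in\Theta$, $b>0$ and an open neighbourhood $\mathcal V\subset\mathcal M$ of $G^0$ such that

$$K_{e'}(\theta',H)<K_{e'}(\theta,H)\qquad\text{for }|\theta-\tilde\theta|\le b,\ H\in\mathcal V, \tag{11}$$

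for all true laws on $[-\sqrt3,\sqrt3]$ near $P^0$. None of these choices involves $N_{\rm g}$.

Given $N_{\rm g}$, replace $\delta_0$ in both laws by the uniform law on $N_{\rm g}-1$ points near zero. Call the results $P$ and $G$. If the points are close enough to zero, (11) holds for $P$, and $G\in\mathcal V$.

As $r\to\infty$, $D_r(P,H)$ increases to the Kullback–Leibler divergence $\mathrm{KL}(P\|H)$. Any limit point $H$ of minimisers of $D_r(P,\cdot)$ therefore has $\mathrm{KL}(P\|H)\le\mathrm{KL}(P\|G)<\infty$. Finiteness forces $N_{\rm g}-1$ components of $H$ to be the atoms of $P$, and the last to have positive width. Among such measures $G$ is the unique minimiser. We can thus fix $r$ so that all minimisers of $D_r(P,\cdot)$ lie in $\mathcal V$.

Now let

$$K^\infty(\theta,H)=(1-\lambda)D_r(P,H)+\lambda K_{e'}(\theta,H),$$

and let $(\bar\theta,\bar H)$ minimise it subject to $|\theta-\tilde\theta|\le b$. For small $\lambda>0$ we have $\bar H\in\mathcal V$, so (11) gives $K^\infty(\theta',\bar H)<K^\infty(\bar\theta,\bar H)$.

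Take $\nu=(1-\lambda)\delta_e+\lambda\delta_{e'}$ with $e=(1/r,\sigma_y)$. By the chain rule, $K_e$ is $D_r$ plus the expected divergence between the conditional laws of $Y$ given $X$. Hence $K\ge K^\infty$. Both conditional laws are normal location mixtures, and convexity of the divergence bounds the extra term at $(\theta',\bar H)$ by $O(\sigma_y^{-2})$. For large $\sigma_y$, therefore,

$$K(\theta',\bar H)<K^\infty(\bar\theta,\bar H)\le\min_{|\theta-\tilde\theta|\le b}K_*(\theta).$$

Lemma 1 now gives (b). ∎

## 5. Extension to nonlinear functions

Replace the line in (1) and (2) by

$$f_\theta(x)=Ax+B+\sum_{l=1}^pC_lh_l(x),\qquad p\ge1.$$

The $h_l$ are continuous with at most polynomial growth, and $1,x,h_1,\dots,h_p$ are linearly independent. Examples are polynomials of degree at least two and continuous splines with fixed knots. The $C_l$ are now part of $\theta$. We assume that the interior of the box $\Theta$ contains a straight line, meaning a point with all $C_l=0$ and $A\ne0$. Call $P$ *admissible* if it has all moments and $1,x,h_1,\dots,h_p$ are linearly independent in $L^2(P)$.

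**Theorem 3.** *The fit is consistent for every interior $\tilde\theta$, every admissible $P$ and every $\nu$ if and only if $\mathcal G=\mathcal P$.*

*Proof.* Lemma 1 holds with the same proof for laws having all moments.

Suppose that $\mathcal G=\mathcal P$. A zero $(\theta,H)$ of $K$ has $H=P$, as before. The function $y\mapsto\mathbb E[Ye^{\mathrm iyX}]$ determines the Fourier transform of the signed measure $f_\theta P$, and hence the coefficients of $f_\theta$. The variance of $Y$ then determines the scatter, so the fit is consistent.

Conversely, suppose that the fit is always consistent, and let $\tilde\theta$ be a straight line. Adding a small $\mathcal N(0,1)$ component makes any $P\in\mathcal P_R$ admissible. By continuity $\tilde\theta$ is optimal for all $P\in\mathcal P_R$, and in particular optimal among straight lines. So (U) holds, and Section 3 leaves only $\mathcal G=\mathcal G_1$ to be excluded.

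Take constant error bars and $dP=(1+\psi)\,d\mathcal N(0,1)$, where $|\psi|\le1$ and $\psi$ is orthogonal to $1,x,x^2$. The best Gaussian prior at $\tilde\theta$ is $\mathcal N(0,1)$. As in (8), stationarity in $C_1$ requires $\int\Psi\,dP=0$, where

$$\Psi(\xi)=\mathbb E\big[\,r\langle(Z-rx)h_1(x)\rangle_{\mathcal N(0,1)}\,\big|\,\xi\,\big].$$

Since $\psi$ is arbitrary, $\Psi$ agrees almost everywhere with a polynomial of degree at most two.

Expand $h_1=\sum_ja_j\mathrm{He}_j$ in Hermite polynomials. Integration by parts gives $r\langle(Z-rx)\mathrm{He}_j\rangle=\langle\mathrm{He}_{j+1}\rangle$. When $\xi\sim\mathcal N(0,1)$, it and a posterior draw are jointly normal, with unit variances and correlation $\varrho=r^2/(1+r^2)$. The map $h_1\mapsto\Psi$ is continuous from Gaussian $L^2$ to $L^1$, so Mehler's formula yields

$$\Psi=\sum_ja_j\varrho^{\,j+1}\mathrm{He}_{j+1}.$$

Hence $a_j=0$ for $j\ge2$, and $h_1$ is affine. This is a contradiction. ∎

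## 6. Discussion and Conclusion

For a straight line with unknown intrinsic scatter and arbitrary error bars, exactly two supports of the hyperprior give asymptotically unbiased fits for every true distribution. MNR is the only such model that restricts the shape of that distribution at all. A second Gaussian improves the description of the true values but destroys the calibration identities (9), and no fixed number of further components restores them. This is in line with BD's observation that more Gaussians need not reduce the bias. An analyst who wants both flexibility and this guarantee should use a hyperprior of full support, such as a Dirichlet process with a Gaussian base measure. For the curved relations of Section 5, full support is the only option.

The results have four limitations.

First, they are asymptotic and concern the parameter vector as a whole. They do not say which of its components is wrong, and we have not evaluated $b$. The bias of a well-fitting mixture may lie far below the statistical error of a particular data set.

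Second, the proof uses stationarity in the intrinsic scatter to control the tails of the prior. It does not classify priors when the scatter is known or the error bars are all equal.

Third, the error bars must be independent of the true values, a substantive assumption discussed by Chen, Gu & Kwon (2025).

Finally, we have treated the exact marginal likelihood with one latent distribution common to all points. The linearised likelihood that BD use for curves, priors that depend on the error bars, and corrected estimating equations (Tsiatis & Ma 2004) lie outside this class. So do families of curves that contain no straight line.

## References

Bartlett D. J., Desmond H., 2023, Open J. Astrophys., 6, arXiv:2309.00948

Battey H. S., Reid N., 2024, Proc. Natl. Acad. Sci., 121, arXiv:2402.05708

Berk R. H., 1966, Ann. Math. Stat., 37, 51

Carroll R. J., Roeder K., Wasserman L., 1999, Biometrics, 55, 44

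Chen J., Gu J., Kwon S., 2025, arXiv:2503.19095

Gourieroux C., Monfort A., Trognon A., 1984, Econometrica, 52, 681

Gull S. F., 1989, in Skilling J., ed., Maximum Entropy and Bayesian Methods. Kluwer, p. 511

Huang X., Stefanski L. A., Davidian M., 2006, Biometrika, 93, 53

Katsevich A., Bandeira A. S., 2023, Commun. Pure Appl. Math., 76, 788

Kelly B. C., 2007, ApJ, 665, 1489

Kiefer J., Wolfowitz J., 1956, Ann. Math. Stat., 27, 887

Mantz A. B., 2016, MNRAS, 457, 1279

Marcinkiewicz J., 1939, Math. Z., 44, 612

McCulloch C. E., Neuhaus J. M., 2011, Stat. Sci., 26, 388

Neyman J., Scott E. L., 1948, Econometrica, 16, 1

Schneeweiss H., Cheng C.-L., 2003, SFB 386 Discussion Paper 340, University of Munich

Stefanski L. A., Carroll R. J., 1987, Biometrika, 74, 703

Tsiatis A. A., Ma Y., 2004, Biometrika, 91, 835

Wald A., 1949, Ann. Math. Stat., 20, 595

## Appendix A. Properties of the limiting likelihood

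### A.1 Proof of Lemma 1

The integrand of (2) is bounded and vanishes as $|x|\to\infty$, locally uniformly in the other variables. Hence $q_{\theta,H}$ is jointly continuous and bounded above.

Near any $H\ne0$, all measures give mass bounded away from zero to some fixed compact interval. So $|\log q_{\theta,H}|\le C(1+X^2+Y^2)$ locally uniformly, and uniform integrability gives continuity of $K$ there. As $H\to0$, $q_{\theta,H}\to0$ locally uniformly, and so $K\to\infty$. Compactness of $\mathcal K$ then gives continuity of $K_*$. For a fixed $P$, these arguments need only finite variance.

The posterior mean of $\exp((X-x)^2/2\sigma_x^2)$ is at most $C/q_{\theta,H}$. Posterior moments of $x$ therefore grow at most polynomially in $(X,Y)$, locally uniformly. This justifies the differentiations under the integral sign in the main text.

For (b), let $L_N(\theta,H)$ be the log-likelihood ratio against the truth, divided by $N$. For one data point, consider the supremum of the log-likelihood ratio over a ball shrinking to $(\theta,H)$. By monotone convergence its expectation decreases to $-K(\theta,H)$. A finite cover and the strong law give

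$$\limsup_N\ \sup_{F\times\mathcal K}L_N\le-\min_FK_*.$$

Every small neighbourhood $\mathcal U$ of a minimiser of $K$ has positive prior mass. Jensen's inequality and the strong law give

$$\liminf_N\ N^{-1}\log\int e^{NL_N}d\Pi\ge-\sup_{\mathcal U}K.$$

Shrinking $\mathcal U$ and comparing the two bounds proves (b). ∎

### A.2 Proof of Lemma 2

Take distinct points $x_1,x_2,\dots$ dense in $I$, and independent $\omega_i$ uniform on $[1,2]$. For small $\delta>0$, let $P'$ be the normalisation of

$$P^\omega=P+\delta\sum_i2^{-i}\omega_i\delta_{x_i}.$$

The minimisers in question are the maximisers of $\int\psi_H\,dP^\omega$, where

$$\psi_H(x)=\int\mathbb E\log H_r(rx+\varepsilon)\,\rho(dr).$$

The maximum is a finite convex function of each $\omega_i$, and $\delta2^{-i}\psi_H(x_i)$ is a subgradient for every maximiser $H$. By Fubini's theorem, all the partial derivatives exist almost surely. Any two maximisers $H,H'$ then satisfy $\psi_H(x_i)=\psi_{H'}(x_i)$ for all $i$. These functions are real-analytic, being sums of Gaussian convolutions of functions of at most quadratic growth. Hence $\psi_H=\psi_{H'}$ on $\mathbb R$.

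Write $H=aG$ and $H'=a'G'$, with $G,G'\in\mathcal P$ and $a\ge a'$. Integrating $\psi_H-\psi_{H'}$ against $G$ gives

$$\int D_r(G,G')\,\rho(dr)+\log(a/a')=0.$$

Fubini's theorem applies because the negative part of $\log(G_r/G'_r)$ is integrable against $G_r$. Both terms are non-negative, so $H=H'$.

Finally, condition on all $\omega_i$ with $i>n+1$. The moments of $P^\omega$ of orders $0,\dots,n$ are an invertible affine function of $\omega_1,\dots,\omega_{n+1}$. Hence $(m_1(P'),\dots,m_n(P'))$ has a density, and almost surely satisfies no non-zero rational polynomial. ∎

## Appendix B. Calibration at low precision

We prove Lemma 4. Fix $\delta\in(0,1/2)$, take $r$ small, and put

$$M=r^{-\delta},\qquad t=\frac1{rM}=r^{\delta-1},\qquad\beta=G(|x|>t).$$

Let $Q$ be $G$ conditioned on $[-t,t]$. Constants, and the smallness required of $r$, depend only on $R$, $k$, $\delta$ and the exponent $q$ below. A quantity is *negligible* if it is $O(r^n)$ for every $n$.

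With $u=rz$ we have $\varphi(z-rx)/\varphi(z)=e^{ux-r^2x^2/2}$. For $|z|\le2M$ and $|x|\le t$, this lies between positive constants. So on $|z|\le2M$ the ratio $Q_r/\varphi$ lies between positive constants. The same is true of $P'_r/\varphi$ for every $P'\in\mathcal P_R$, because $|u|\le2/t\le1$.

### B.1 Mean and variance

As $r\to0$, $G_r\to\varphi$ pointwise. Fatou's lemma and (9) give $m_2(G)\le m_2(P)$, and so $\beta=O(t^{-2})$. By (5),

$$\langle x^2\rangle_G\le Cr^{-2}(1+z^2),\qquad|\log G_r|\le C(1+z^2).$$

The region $|z|>M$ therefore contributes negligibly to all the integrals against $P_r$, $P'_r$ or $Q_r$ below.

Up to a negligible term, $\mathbb E\langle x^2\rangle_G=\int x^2V\,dG$, where

$$V(x)=\int_{|z|\le M}\frac{P_r(z)}{G_r(z)}\,\varphi(z-rx)\,dz.$$

Since $G_r\ge(1-\beta)Q_r$, the function $V$ is uniformly bounded, and it tends to one pointwise. Dominated convergence gives $m_2(G)=m_2(P)$. The same argument with $x$ in place of $x^2$ gives $m_1(G)=m_1(P)$.

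### B.2 A comparison estimate

Suppose that $\int|x|^qdG\le C$ for some $q\ge k-1$. This is known for $q=k-1$: from B.1 if $k=3$, and otherwise from part (a) for $k-1$, by induction. Then

$$m_j(Q)-m_j(P)=O(t^{j-q})\quad(j<k),\qquad\int|x|^jdQ\le Ct^{(j-q)_+}. \tag{B1}$$

Let $n$ be smooth on $|u|\le2/t$, with supremum norms $\|n^{(j)}\|$ bounded by powers of $1/r$. Define

$$J(n)=\int_{|z|\le M}n(rz)\,\big(P_r(z)-Q_r(z)\big)\,dz.$$

For $|x|\le t$, the events $|rx+\varepsilon|\le M$ and $|\varepsilon|\le M$ differ with negligible probability. The moments of $P$ outside $[-t,t]$ are also negligible. So, up to a negligible term,

$$J(n)=\int_{[-t,t]}F\,d(P-Q),\qquad F(x)=\mathbb E\big[n(r^2x+r\varepsilon);\,|\varepsilon|\le M\big]. \tag{B2}$$

Since $|F^{(j)}|\le r^{2j}\|n^{(j)}\|$, Taylor's theorem and (B1) give

$$|J(n)|\le C\sum_{j=1}^{k-1}r^{2j}\|n^{(j)}\|\,t^{j-q}+Cr^{2k}\|n^{(k)}\|\,t^{(k-q)_+}+\text{negligible}. \tag{B3}$$

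For $i=1,2$, define $n_i$ by $n_i(rz)=\langle x^i\rangle_Q$. Its $j$th derivative is a joint cumulant of $x^i,x,\dots,x$ under a law of bounded density with respect to $Q$. By Hölder's inequality,

$$\|n_i^{(j)}\|\le C\int|x|^{i+j}dQ\le Ct^{(i+j-q)_+}. \tag{B4}$$

### B.3 Tails

Apply (B3) to $n_2$. Since $q\ge2$ and $rt\le1$, each term of the sum is $O(t^{-q})$. The remainder is $O(r^{2k})$ if $q\ge k+2$. Otherwise it is at most $Cr^{2k}t^{k+3-q}$, which is $O(t^{-q})$ because $k\ge3$. Thus $J(n_2)=O(t^{-q}+r^{2k})$.

Because $G_r\ge(1-\beta)Q_r$, we have

$$\langle x^2\rangle_G\le\langle x^2\rangle_Q+\frac1{G_r(z)}\int_{|x|>t}x^2\varphi(z-rx)\,dG.$$

Integrate against $P_r$ over $|z|\le M$. Using (9) and $\int Q_r\langle x^2\rangle_Q=m_2(Q)$, we obtain

$$m_2(G)\le\int_{|x|\le t}x^2\,dG+\int_{|x|>t}x^2V\,dG+O(t^{-q}+r^{2k}). \tag{B5}$$

On $|z|\le M$, expanding the exponential shows that $P_r/\varphi$ and $Q_r/\varphi$ both equal $1+u\,m_1(P)+O(t^{-2})$. Hence $V\le1+Ct^{-2}$ everywhere. Moreover, $V$ is negligible for $|x|>2M/r$. Since $\int_{|x|>t}x^2dG\le Ct^{2-q}$, inequality (B5) becomes

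$$\int_{|x|>2r^{-1-\delta}}x^2\,dG\le C\big(r^{(1-\delta)q}+r^{2k}\big).$$

As $\delta$ is arbitrary, this bounds every absolute moment of order less than $2+\min(q,2k)$. Finitely many repetitions prove (a).

From now on take $q=2k+3/2$, and choose $\delta$ so small that $t^{1-q}=o(r^{2k})$.

### B.4 The likelihood ratio

The density $G_r$ is $(1-\beta)Q_r$ plus a non-negative function of integral $\beta$. On $|z|\le M$ we have $P'_r/Q_r\le C$. By the inequality $\log(1+y)\le y$, replacing $G_r$ by $Q_r$ there changes the integral in (b) by $O(\beta)=O(t^{-q})$. Next,

$$\frac{P_r-Q_r}{P_r}\le\log\frac{P_r}{Q_r}\le\frac{P_r-Q_r}{Q_r}.$$

The new integral therefore lies between the values of $J(n)$ for $n(rz)=P'_r/P_r$ and for $n(rz)=P'_r/Q_r$.

Each of these functions is a ratio of integrals of $e^{ux-r^2x^2/2}$. The denominators are bounded below, and the laws involved have bounded absolute moments of order $k$. Their derivatives up to order $k$ are thus bounded, and (B3) gives $J(n)=O(r^{2k})$. This proves (b) for small $r$. For the remaining $r\le1$ it follows from the quadratic bounds on the logarithms.

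### B.5 The first mismatched moment

We have

$$\langle x\rangle_G-\langle x\rangle_Q=\frac1{G_r(z)}\int_{|x|>t}\big(x-\langle x\rangle_Q\big)\varphi(z-rx)\,dG.$$

The integral of its absolute value against $P_r$ over $|z|\le M$ is $O(t^{1-q})$. Also,

$$\int Q_r\langle x\rangle_Q=m_1(Q),\qquad\int Q_r\,rz\,\langle x\rangle_Q=r^2m_2(Q).$$

Comparing these with the first and third identities in (9), and using (B1), gives

$$J(n_1)=o(r^{2k}),\qquad J(u\,n_1)=o(r^{2k}).$$

By (B4), both $n_1$ and $u\,n_1$ have bounded derivatives up to order $k+1$. Expanding (B2) one order further gives, for either function $n$,

$$J(n)=\frac{r^{2k}}{k!}\big(m_k(P)-m_k(G)\big)\,n^{(k)}(0)+o(r^{2k}).$$

Now $n_1^{(j)}(0)$ is the $(j+1)$th cumulant of $Q$ reweighted by $e^{-r^2x^2/2}$. For $j\le k$ it tends to $\kappa_{j+1}(G)$ as $r\to0$. The two values of $n^{(k)}(0)$ therefore tend to $\kappa_{k+1}(G)$ and $k\,\kappa_k(G)$. If $m_k(P)\ne m_k(G)$, both limits must vanish, which proves (c). ∎
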